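# How Many Opponents Identify a Time-varying Cost in a Finite-horizon Linear Quadratic Gaussian Game?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many encounters with different opponents are needed before a player's time-varying cost predicts its play against all other opponents. We consider $N$-player finite-horizon linear quadratic Gaussian games with known invertible dynamics, independent actuators of equal dimension, and a positive definite true state cost. For every state dimension and every horizon $T\ge2$, $N$ generic encounters determine the player's best response to every affine policy, and $N-1$ encounters never do. With exactly $N$ encounters, prediction can require a number of trajectories exponential in $T$. With $N+1$ randomized encounters, under uniform boundedness and controllability, a convex program predicts each stage of the best response with an error amplification that does not depend on $T$.

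**Index Terms**—Dynamic games; inverse optimal control; identifiability.

## I. Introduction

Robots that share a road or a warehouse floor rarely meet the same partners twice. A planner based on dynamic games [1] learns the costs of other agents from recorded interactions, and must then use them in interactions that were never recorded. For example, a driver observed at an intersection among cautious drivers may next meet an aggressive one. A cost that reproduces the first interaction need not predict the second.

For a single agent, recovering a quadratic cost from an optimal policy is a classical problem [2], [3]. The answer is not unique, since scaling and potential shaping [4] preserve optimal policies. In regularized Markov decision processes, observing the agent in several environments can remove this ambiguity [5], [6] and gives quantitative transfer guarantees [7].

For linear quadratic games, the costs consistent with one equilibrium were described in [8] for an infinite horizon. Ren and Kamgarpour [9] described them for time-varying costs in finite-horizon linear quadratic Gaussian (LQG) games. Their error bound compares the estimate with the solution that their algorithm selects from exact data, which may differ from the cost that generated the data. Their sequel [10] proves transfer to dynamics within $\epsilon$ of the demonstrated ones, with a constant exponential in $T^2$. Neither result covers a substantially different opponent.

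Counterfactuals can also be unidentified in finite dynamic games [11], and varying the opponent is a known remedy. It has been used in cooperative Markov games [12], for finitely many cost hypotheses [13], and in normal-form Stackelberg games [14], where the dynamic case is listed as open. The closest result is due to Liu and Lin [15]. They find the sharp number of rival policies needed to identify stationary payoffs in finite-state discounted games with a known shock law. Here the state is continuous, no shock law fixes the scale of the cost, and the unknowns change at every step.

We ask how many encounters make a time-varying cost predictive. Under rank conditions on the dynamics (Assumption 1) and a positive definite true state cost, our contributions are as follows.

- We prove that $N$ generic encounters determine a player's entire best-response map, and we describe the remaining cost ambiguity (Theorem 1). No choice of $N-1$ encounters suffices (Proposition 1).
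- For $N+1$ randomized encounters satisfying uniform bounds and controllability (Assumption 2), we prove a horizon-independent prediction bound for a convex estimator (Theorem 2). Under the same assumption, $N$ encounters can require $\Omega(9^T)$ trajectories (Theorem 3).
- For $k$ generic types in each role, with $k\ge N$ prime, we show that exactly $Nk$ games must be observed to determine the equilibria of all $k^N$ games (Corollary 1).

*Notations:* We write $[a]=\{1,\dots,a\}$ and $[a]^-=\{0,\dots,a-1\}$. Norms are Euclidean or spectral, $s_r(\cdot)$ is the $r$-th largest singular value, and $\mathbf 1$ is the all-ones vector. "Almost every" (a.e.) refers to Lebesgue measure. We repeatedly use the fact that a matrix depending rationally on parameters has its maximal rank almost everywhere. Exceptional sets are semialgebraic, so Fubini's theorem applies to them. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on $n,m,N$ and the constants $c,\tau$ introduced below, and never on $T$.

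## II. Problem Formulation

Consider $N\ge2$ players and a horizon $T\ge 2$. The known dynamics and the cost of player $j$ are

$$
x_{t+1}=A_tx_t+\sum_{j=1}^N B_t^ju_t^j+w_t,\qquad
\mathbb E\sum_{t=0}^{T-1}\Big(x_{t+1}^\top Q^j_{t+1}x_{t+1}+2l_{t+1}^{j\top}x_{t+1}+u_t^{j\top}R_t^ju_t^j\Big).\tag{1}
$$

Here $x_t\in\mathbb R^n$ and $u_t^j\in\mathbb R^m$. The initial state and the centered noises $w_t$ are independent and Gaussian. Let $\Theta$ be the set of costs $\theta=(Q_{t+1},l_{t+1},R_t)_{t\in[T]^-}$ with $Q_{t+1}\succeq0$ and $R_t\succ0$, and let $\Theta_+$ be the subset with all $Q_{t+1}\succ0$. We do not require $R_t$ to be diagonal.

We single out one player, the *target*, and drop its index. The input matrices of its opponents form $C_t\in\mathbb R^{n\times p}$, where $p=(N-1)m$.

To absorb affine terms, set $\bar x=(x,1)\in\mathbb R^d$ with $d=n+1$. Keeping the same letters, we replace $A_t$ by $\operatorname{diag}(A_t,1)$, append a zero row to the input matrices, and replace $Q_t$ by $\begin{bmatrix}Q_t&l_t\\ l_t^\top&0\end{bmatrix}$. The upper left $n\times n$ block of a matrix is its *state block*. The lower right entry of a cost or value matrix is an additive constant and affects no other entry below. We ignore it in all equalities and norms, and write $\mathbb S$ for the symmetric $d\times d$ matrices modulo this entry.

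Suppose the opponents play $-L_t\bar x_t$, with $L_t\in\mathbb R^{p\times d}$, and let $A_t^L=A_t-C_tL_t$. The target's best response $u_t=-K_t\bar x_t$ is given by $P_T=Q_T$ and

$$
\begin{aligned}
&G_t=R_t^{-1}B_t^\top P_{t+1},\qquad F_t=(I+B_tG_t)^{-1}A_t^L,\qquad K_t=G_tF_t,\\
&\Pi_{t+1}=P_{t+1}-G_t^\top R_t(I+G_tB_t)^{-1}G_t,\qquad P_t=Q_t+A_t^{L\top}\Pi_{t+1}A_t^L .
\end{aligned}\tag{2}
$$

We denote it by $K(\theta,L)$. One has $F_t=A_t^L-B_tK_t$ and $\Pi_{t+1}A^L_t=P_{t+1}F_t$, and (2) is equivalent to

$$
R_tK_t=B_t^\top P_{t+1}F_t,\qquad P_t=Q_t+K_t^\top R_tK_t+F_t^\top P_{t+1}F_t.\tag{3}
$$

For given policies, (3) is linear in the cost, which is the observation underlying [9].

**Definition 1.** An *encounter* is a pair $(L^e,K(\theta,L^e))$. A *feedback Nash equilibrium* is an affine policy profile in which every player uses its best response (2).

An encounter can be an equilibrium with opponents who have costs of their own, or an experiment with prescribed opponent gains. A superscript $e$ marks the quantities (2) of the true cost $\theta$ in encounter $e$, with $A_t^e=A_t-C_tL_t^e$. A prime marks the quantities of a candidate cost $\theta'$.

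**Problem 1.** Given $E$ encounters, determine $K(\theta,L)$ for every $L$.

Two costs with the same best-response map yield the same equilibria against any opponents. Solving Problem 1 therefore determines the target's play in every game with dynamics (1).

### A. Cost identification from $N$ encounters

**Assumption 1.** For $t\in[T]^-$, $A_t$ is invertible and $[B_t,C_t]$ has full column rank. For $t\in[T-1]$, $[A_tB_{t-1},C_t]$ has full column rank.

This holds, for instance, when each agent drives its own invertible subsystem through linearly independent inputs.

**Theorem 1.** *Let Assumption 1 hold and let $\theta\in\Theta_+$. For a.e. $(L^1,\dots,L^N)$, the following are equivalent for all $\theta'\in\Theta$.*

*(i) $K(\theta',L^e)=K(\theta,L^e)$ for all $e\in[N]$.*

*(ii) There are $\lambda_0,\dots,\lambda_{T-1}>0$ and $X_1,\dots,X_T\in\mathbb S$ such that*

$$R_t'=\lambda_tR_t,\quad X_{t+1}B_t=0,\qquad 0\le t\le T-2,\tag{4a}$$

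$$\lambda_t=\lambda_{t-1},\quad X_{t+1}C_t=0,\quad Q'_t=\lambda_{t-1}Q_t+X_t-A_t^\top X_{t+1}A_t,\qquad 1\le t\le T-1,\tag{4b}$$

$$G'_t=G_t,\quad \Pi'_{t+1}=\lambda_t\Pi_{t+1}+X_{t+1},\qquad t=T-1.\tag{4c}$$

*(iii) $K(\theta',L)=K(\theta,L)$ for every $L$.*

*Moreover, for a.e. choice of the opponents' costs in $\Theta_+$ for $N$ games, each game has a unique feedback Nash equilibrium, and the equivalence holds for these $N$ encounters.*

The proof is in Appendix A. The scale $\lambda_t$ is constant, and carries a time index only for later use. Condition (4c) involves only the last-stage cost. Away from the ends of the horizon, the ambiguity is thus one scale factor and shaping by potentials that no player's current input can move. If $n=Nm$, these potentials vanish, and $(Q_t,l_t,R_t)$ for $2\le t\le T-2$ is determined up to one common factor.

An encounter reveals $md$ numbers per step, while the cost has about $d^2/2$ unknowns per step. The threshold nevertheless does not grow with $n$, because play depends on a value matrix only through its products with the $Nm$ input directions.

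### B. Ambiguity with fewer encounters

The linear cost terms already obstruct prediction from fewer encounters. Replacing $l_t$ by $l_t+h_t$ leaves all state blocks unchanged. By (2), it changes the last column of $P_t$ by $\zeta_t$ and the offset in $K_t$ by $\Delta\alpha_t$, where

$$
\zeta_T=h_T,\qquad \zeta_t=h_t+F_t^\top\zeta_{t+1},\qquad \Delta\alpha_t=(R_t+B_t^\top P_{t+1}B_t)^{-1}B_t^\top\zeta_{t+1}.\tag{5}
$$

Whenever we use (5), matrices are restricted to the $n$ state coordinates. Note that $F_t^\top z=A_t^{L\top}z$ if $B_t^\top z=0$.

**Proposition 1.** *Let Assumption 1 hold, let $\theta\in\Theta$, and take any $E\le N-1$ encounters. There is a subspace of perturbations $h$, of dimension at least $m(T-1)$, that changes none of the $E$ observed responses. Each nonzero $h$ in it changes the response to a.e. $L$.*

*Proof.* We may assume $E\ge1$. For $y_1,\dots,y_{T-1}\in\mathbb R^p$, choose $z_{t+1}$ linearly in $y_t$ with $B_t^\top z_{t+1}=0$ and $C_t^\top z_{t+1}=y_t$. Set $z_1=0$, $h_T=z_T$ and $h_t=z_t-A_t^{1\top}z_{t+1}$.

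In encounter 1, (5) gives $\zeta_t=z_t$ and $\Delta\alpha=0$. In each other encounter $\Delta\alpha_{T-1}=0$, so $\Delta\alpha=0$ imposes at most $m(T-1)$ linear conditions on $y$. The solutions have dimension at least $(N-E)m(T-1)$.

Take a solution $y\ne0$, and let $s$ be the last index with $y_s\neq0$. Against any $L$ we have $\zeta_{s+1}=z_{s+1}$. Hence $B_{s-1}^\top\zeta_s=-B_{s-1}^\top(L_s-L_s^1)^\top y_s$, which is nonzero for a.e. $L$. ∎

Since $h$ can be scaled, the prediction error can be arbitrarily large even with exact data.

### C. Cost identification algorithm

For $c\ge1$, let $\Theta_c$ consist of the costs in (1) with $c^{-1}I\preceq Q_t,R_t\preceq cI$ and $\|l_t\|\le c$. Given estimates $\widehat K^e_t,\widehat L^e_t$, put $\widehat F_t^e=A_t-C_t\widehat L_t^e-B_t\widehat K^e_t$. We fit (3) over all times and encounters at once:

$$
\begin{aligned}
\min\ r\quad\text{s.t. }\ &\theta'\in\Theta_c,\quad P'^e_t\in\mathbb S,\quad \|P'^e_t\|\le c,\quad P'^e_T=Q'_T,\\
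&\|R'_t\widehat K_t^e-B_t^\top P'^e_{t+1}\widehat F_t^e\|\le r,&& t\in[T]^-,\\
&\|P'^e_t-Q'_t-\widehat K_t^{e\top}R'_t\widehat K_t^e-\widehat F_t^{e\top}P'^e_{t+1}\widehat F_t^e\|\le r,&& t\in[T-1].
\end{aligned}\tag{6}
$$

This is a semidefinite program of size linear in $T$. With exact data, any solution with $r=0$ reproduces the observed responses, so Theorem 1 applies to it.

## III. Finite-sample Probabilistic Prediction Error Bound

Policies estimated from trajectories are inexact, which leads to a quantitative version of Problem 1.

**Problem 2.** Suppose all $\widehat K_t^e,\widehat L_t^e$ are within $\epsilon$ of their true values. Bound the error of the predicted response to an unseen $L$.

We call $L$ *admissible* if $\|L_t\|\le c$ and the true value matrices (2) satisfy $\|P_t\|\le c$ for all $t$. This is a uniform stabilizability condition. It does not require $L$ to be near any observed policy.

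**Assumption 2.** There are constants $c\ge1$ and $\tau\in\mathbb N$ such that:

a) $\theta\in\Theta_c$, and all singular values of the matrices in Assumption 1 lie in $[c^{-1},c]$. The controllability Gramian of (1), with all players' inputs, is at least $c^{-1}I_n$ over any $\tau$ consecutive steps.

b) The encounters are random and almost surely admissible.

c) Let $\phi_t$ collect, over all encounters, either the prescribed gains $L_t^e$ or the opponents' stage costs $(Q^j_{t+1},l^j_{t+1},R^j_t)$. Given $(\phi_s)_{s>t}$, the vector $\phi_t$ has a density bounded by $c$. In the second case, the encounters are the resulting equilibria, the opponents' costs lie in $\Theta_c$, and their value matrices have norm at most $c$.

### A. Local cost identification error bound

The main step is that, with one extra encounter, each relation in (4) can be recovered from a time window of fixed length.

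**Lemma 1.** *Let Assumptions 1 and 2 hold with $E=N+1$. There are an exponent $\nu=\nu(n,m,N,c,\tau)>0$ and random variables $\kappa_t$, depending only on the encounters, with $\mathbb P(\kappa_t>x)=\mathcal O(x^{-1/\nu})$ and the following property. For any estimates with error at most $\epsilon\le1$ and any solution $\theta'$ of (6), there are $\lambda_t\in[c^{-2},c^2]$ and $X_t\in\mathbb S$ such that each relation in (4) with index $t$ holds up to $\mathcal O(\epsilon\kappa_t)$.*

The proof is in Appendix B.

### B. Prediction error bound against unseen opponents

**Theorem 2.** *Let Assumptions 1 and 2 hold with $E=N+1$. Fix $t\in[T]^-$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the encounters, for all estimates with error at most $\epsilon\le1$, every solution $\theta'$ of (6) satisfies*

$$
\sup_{L\ \mathrm{admissible}}\|K_t(\theta',L)-K_t(\theta,L)\|=\mathcal O(\delta^{-\nu}\epsilon).\tag{7}
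$$

*Neither $\nu$ nor the implied constant depends on $t$ or $T$.*

Replacing $\delta$ by $\delta/T$ gives (7) for all $t$ simultaneously. The constants come from a compactness argument and are not explicit. The bound concerns best responses; the sensitivity of a new equilibrium also depends on the conditioning of that game.

To count trajectories, take the observation model of [9], with exact states and sub-Gaussian input noise of parameter at most $c$. Suppose that $\|\mathbb Ex_0\|\le c$ and that $x_0$ and $w_t$ have covariances between $c^{-1}I$ and $cI$. The stability shown below bounds the regressors' second moments above and below. Least squares then attains accuracy $\epsilon$, with probability $1-\delta$, from $\mathcal O(\epsilon^{-2}\log(T/\delta))$ trajectories per encounter [16]. At a fixed confidence level, prediction error $\eta$ in (7) thus needs $\mathcal O(\eta^{-2}\log T)$ trajectories.

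*Proof.* Fix an admissible $L$, and consider (2) against $L$ for both $\theta$ and $\theta'$.

*Stability.* On state blocks, both costs lie in $\Theta_c$, so $c^{-1}I\preceq P_t\preceq cI$ and $c^{-1}I\preceq P'_t\preceq c^2P_t$. Also $P_t-F_t^\top P_{t+1}F_t\succeq c^{-1}I$, and likewise for $\theta'$. The state blocks of $F_{s-1}\cdots F_t$ and $F'_{s-1}\cdots F'_t$ are therefore $\mathcal O(\rho^{s-t})$ for some $\rho=\rho(c)\in(0,1)$.

The last column of $P'_t=Q'_t+F_t'^\top P'_{t+1}A^L_t$ then obeys a stable recursion with bounded input. Hence $P'_t$, $K'_t$ and both full products are $\mathcal O(1)$. Since the lower right entry is ignored, every $Z$ satisfies

$$
\|(F'_{s-1}\cdots F'_t)^\top Z\,(F_{s-1}\cdots F_t)\|=\mathcal O(\rho^{s-t}\|Z\|).\tag{8}
$$

*Error recursion.* From $A^L_s=F'_s+B_sK'_s$ and (3), we get $A_s^{L\top}\Pi_{s+1}A_s^L=F_s'^\top P_{s+1}F_s+K_s'^\top R_sK_s$. Exchanging the two costs and transposing gives the same identity for $\Pi',P',R'$. Thus

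$$
A_s^{L\top}(\Pi'_{s+1}-\lambda_s\Pi_{s+1})A_s^L=F_s'^\top(P'_{s+1}-\lambda_sP_{s+1})F_s+K_s'^\top(R'_s-\lambda_sR_s)K_s.
$$

Let $Z_s=P'_s-\lambda_{s-1}P_s-X_s$. For $1\le s\le T-2$, Lemma 1 gives $F_s'^\top X_{s+1}F_s=A_s^\top X_{s+1}A_s+\mathcal O(\epsilon\kappa_s)$. Substituting (4), we obtain

$$
Z_{T-1}=\mathcal O(\epsilon\kappa_{T-1}),\qquad Z_s=F_s'^\top Z_{s+1}F_s+\mathcal O(\epsilon\kappa_s).\tag{9}
$$

For $t\le T-2$,

$$
(R'_t+B_t^\top P'_{t+1}B_t)(K'_t-K_t)=B_t^\top(Z_{t+1}+X_{t+1})F_t-(R'_t-\lambda_tR_t)K_t .
$$

For $t=T-1$, the left side equals $R'_t(G'_t-G_t)F_t$. In both cases, Lemma 1, (8) and (9) give

$$\|K'_t-K_t\|=\mathcal O\Big(\epsilon\sum_{s\ge t}\rho^{s-t}\kappa_s\Big).$$

*Probability.* By a union bound, the probability that $\kappa_s>x\rho^{-(s-t)/2}$ for some $s\ge t$ is $\mathcal O(x^{-1/\nu})$. Taking $x$ to be a large multiple of $\delta^{-\nu}$ proves (7). ∎

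## IV. Case Studies

We analyze two examples. The first shows that Theorem 2 needs its extra encounter. The second applies Theorem 1 to a population of agents.

### A. Integrator example

Let $m=1$, $n=N$, $A_t=I$ and $[B_t,C_t]=I$ in (1). For $N=3$, these are the dynamics of the numerical example in [9]. Let $\theta$ have $Q_t=I$, $l_t=0$ and $R_t=1$.

**Theorem 3.** *For each $N\ge2$ there is a constant $c$ such that, for every $T\ge2$, some law of $N$ encounters with prescribed gains satisfies Assumption 2 with $\tau=1$ and has the following property. For every realization there are $\theta'\in\Theta_c$ and an admissible $L$ with*

$$
\sum_{e,t}\|K_t(\theta',L^e)-K_t(\theta,L^e)\|^2=\mathcal O(9^{-T}),\qquad \|K_0(\theta',L)-K_0(\theta,L)\|=\Omega(1).
$$

*With standard Gaussian process and input observation noise, predicting $K_0(\cdot,L)$ to a sufficiently small constant error, with probability $2/3$ under both costs, requires $\Omega(9^T)$ trajectories.*

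*Proof.* The state block of $A^e_t$ is $\begin{bmatrix}1&0\\W_t^e&H_t^e\end{bmatrix}$, where the opponents freely choose $W_t^e\in\mathbb R^{N-1}$ and $H_t^e$. Define nominal gains with zero offsets as follows:

- $W^1=\frac{7}{8(N-1)}\mathbf 1$ and $H^1=\frac12I$;
- for $e\ge2$, $W^e$ is the $(e-1)$-th unit vector and $H^e=0$.

Draw the $L_t^e$ independently and uniformly from small balls around these gains. For bounded gains with $\|H_t\|\le\frac34$, cancelling the first state coordinate is uniformly stabilizing. This bounds the state blocks of $P_t$, and the stability step of Theorem 2 bounds their last columns. Assumption 2 therefore holds for large $c$.

We seek $z_t^e=(0,y_t^e)$ such that $h_t:=z_t^e-A_t^{e\top}z_{t+1}^e$ is independent of $e$ for $t\in[T-1]$. With $\xi^e_t=y_t^e-y_t^1$, this means that for $e\ge2$,

$$
(W_t^e-W_t^1)^\top y^1_{t+1}=-W_t^{e\top}\xi^e_{t+1},\qquad \xi_t^e=H_t^{e\top}y^e_{t+1}-H_t^{1\top}y^1_{t+1}.
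$$

At the nominal gains, the first system has the invertible matrix $J=I-\frac7{8(N-1)}\mathbf 1\mathbf 1^\top$. Near them it determines $y^1_{t+1}$, and the second system gives a linear recursion $\xi_t=\mathcal Z_t\xi_{t+1}$.

The nominal map takes values in the tuples with equal components, and acts on those as $\frac12J^{-1}$. It thus has the simple eigenvalue $4$, with eigenvector $v=(\mathbf 1,\dots,\mathbf 1)$, and its other eigenvalues lie in $\{0,\frac12\}$. For small enough balls, every $\mathcal Z_t$ preserves a fixed narrow cone around $v$ and multiplies the $v$-component in that cone by at least $3$.

Take $\xi_T$ proportional to $v$, scaled so that $\xi_2$ has $v$-component $1$. Set $y_1^1=0$ and $h_T=z_T^1$. Then $z_t^e,h_t=\mathcal O(3^{-t})$, and $y_2^1$ is close to $-8\cdot\mathbf 1$. Let $\theta'$ be $\theta$ perturbed by $h$, and enlarge $c$ so that $\theta'\in\Theta_c$. By (5),

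$$\zeta_t^e-z_t^e=F_t^{e\top}(\zeta_{t+1}^e-z^e_{t+1}),\qquad \zeta^e_T-z_T^e=\mathcal O(3^{-T}).$$

Since $B_t^\top z^e_{t+1}=0$, we get $\Delta\alpha_t^e=\mathcal O(\rho^{T-t}3^{-T})$. This is the first bound.

Let $L$ agree with $L^1$, except that $\mathbf 1$ is added to $W$ at time $1$. It is admissible for large $c$. Against $L$ we have $\zeta_2=z_2^1$ and $B_0^\top\zeta_1=\mathbf 1^\top y_2^1$, which gives the second bound.

Finally, the Kullback–Leibler divergence between the two laws of one observed trajectory is $\sum_t(\Delta\alpha_t^e)^2=\mathcal O(9^{-T})$. An accurate predictor distinguishes the two costs, so Pinsker's inequality gives the last claim. ∎

By Theorem 2, one further independent encounter, drawn like any of these $N$, reduces the requirement to $\mathcal O(\log T)$ trajectories.

### B. A population of drivers

Suppose each of the $N$ roles, such as the approaches to an intersection, can be filled by any of $k$ types with unknown costs.

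**Corollary 1.** *Let Assumption 1 hold for every player, and let $k\ge N$ be prime. For a.e. choice of the $Nk$ costs in $\Theta_+$, the equilibrium policies of a fixed set of $Nk$ games determine those of all $k^N$ games. No smaller set of games does.*

*Proof.* For $a\in\mathbb Z_k$ and $b\in[N]^-$, let game $(a,b)$ assign type $a+bi \bmod k$ to role $i$. Each type plays in $N$ games. Two distinct games share at most one participant, because $(b-b')(i-j)\equiv0$ with $i\ne j$ forces $b=b'$. The opponents met by a given type are therefore all distinct. Theorem 1 and Fubini's theorem determine every type's best-response map, and hence every equilibrium.

With fewer than $Nk$ games, some type in role 1 plays at most $N-1$ times. Perturb its cost by a nonzero $h$ from Proposition 1, chosen using only those games. All observed equilibria persist. Since $k\ge N$, some game matches this type with opponents it has never met. For a.e. value of their costs, Proposition 1 and Lemma 9 in Appendix C show that $h$ changes its response in that game. There are only finitely many sets of games to consider. ∎

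## V. Conclusion

Under Assumption 1 and a positive definite state cost, the number of encounters needed to predict a player with time-varying costs equals the number of players. At that threshold, prediction can be exponentially ill-conditioned. Under Assumption 2, one more encounter makes the per-stage error amplification independent of the horizon. Semidefinite true costs, explicit constants in (7), and a version of Theorem 3 with equilibrium opponents remain open.

## Appendix A: Proof of Theorem 1

We first treat a single step $t\in[T-1]$. Write $B=B_t$, $C=C_t$ and $V=A_tB_{t-1}$, and define

$$\mathcal G=\{I+C\Lambda:\Lambda\in\mathbb R^{p\times d}\},\qquad \gamma_V(X,M)=V^\top M^\top XM .$$

The map $L_t^e\mapsto M_e:=A_t^eA_t^{-1}$ is an affine bijection onto $\mathcal G$. The invertible elements of $\mathcal G$ form a group. For symmetric $X$ and $M\in\mathcal G$, the difference $M^\top XM-X$ is a linear function of $XC$.

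**Lemma 2.** *Fix symmetric $\Pi^1,\dots,\Pi^N$, and in parts b) and c) assume $B^\top\Pi^eC\ne0$ for all $e$. For a.e. $(M_e)\in\mathcal G^N$, the following hold for all symmetric $X$ and real $\mu$.*

*a) If $\gamma_V(X,M_e)$ is independent of $e$, then $XC=0$.*

*b) If $XB=0$ and $\gamma_V(X+\mu\Pi^e,M_e)$ is independent of $e$, then $\mu=0$ and $XC=0$.*

*c) If $\gamma_B(X,M_e^{-1})=\mu B^\top\Pi^e$ for all $e$, then $\mu=0$ and $X[B,C]=0$.*

*Proof.* Each hypothesis is a linear system that always admits the asserted solutions. By generic maximality of rank, it suffices to find one tuple in $\mathcal G^N$ admitting no others. Inversion preserves null sets, so in c) we may replace $M_e^{-1}$ by $M_e$.

Put $V_e=M_eV$ and $\Delta_e=V_e-V_1$. Call a tuple *special* if

$$M_1C=0,\qquad M_eC=C\ \ (e\ge2),\qquad \operatorname{im}[\Delta_2,\dots,\Delta_N]=\operatorname{im}C .$$

Since $[V,C]$ has full column rank and $p=(N-1)m$, special tuples exist with any $V_1\in V+C\mathbb R^{p\times m}$ and any such $\Delta_e$. The $M_e$ may also be taken to be the identity on any given complement of $\operatorname{im}[V,C]$.

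a) Take a special tuple and suppose $V_e^\top XM_e=V_1^\top XM_1$ for $e\ge2$. Multiplying on the right by $C$ gives $V_e^\top XC=0$. Multiplying by $V$ then gives

$$V_e^\top XV_e=(V_e-\Delta_e)^\top X(V_e-\Delta_e)=V_e^\top XV_e+\Delta_e^\top X\Delta_e .$$

So $\Delta_e^\top X\Delta_e=0$, and $V_1^\top X\Delta_e=(V_e-\Delta_e)^\top X\Delta_e=0$. Hence $V_1^\top XC=0$ as well, and $V_e^\top XM_e=V_e^\top X$ for all $e$. The hypothesis becomes $\Delta_e^\top X=0$, so $XC=0$.

b) By a), it suffices to find a special tuple forcing $\mu=0$. Choose $\beta\in\operatorname{im}B$ with $C^\top\Pi^2\beta\ne0$. Then $X\beta=0$.

If $\beta\in\operatorname{im}[V,C]$, choose $V_1$ so that $\beta\in\operatorname{im}V_2$. This is possible because $\beta\notin\operatorname{im}C$. Multiplying the equality between encounters 1 and 2 by $C$ gives $V_2^\top(X+\mu\Pi^2)C=0$. Thus $\mu\beta^\top\Pi^2C=0$, and $\mu=0$.

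Otherwise, take $M_e\beta=\beta$ for all $e$. Multiplying the same equality by $\beta$ gives

$$\mu\big[\Delta_2^\top\Pi^2\beta+V_1^\top(\Pi^2-\Pi^1)\beta\big]=0 .$$

Choose the $\Delta_e$ with $\Delta_2^\top\Pi^2\beta\ne0$, and rescale $\Delta_2$ to make the bracket nonzero.

c) Take a special tuple with $B$ in place of $V$. Multiplying the equation for $e=1$ by $C$ gives $\mu B^\top\Pi^1C=0$, so $\mu=0$. The argument for a) gives $XC=0$, and the equations reduce to $B^\top X=0$. ∎

As in [3], a symmetry condition constrains the input weight. For $t\le T-2$, define a linear map on symmetric $m\times m$ matrices by

$$\mathcal R_t(S)=\big(SG_t^eB_t-(SG_t^eB_t)^\top\big)_{e=1,2}.$$

**Lemma 3.** *Let $t\le T-2$, and fix any $P^e_{t+2}$ with positive definite state blocks. For a.e. $(L^e_{t+1})_e$, we have $B_t^\top\Pi^e_{t+1}C_t\ne0$ for all $e$, and $\ker\mathcal R_t=\mathbb RR_t$.*

*Proof.* On state blocks, $\Pi^e_{t+2}=((P^e_{t+2})^{-1}+B_{t+1}R_{t+1}^{-1}B_{t+1}^\top)^{-1}$. Hence $H=C_{t+1}^\top\Pi^e_{t+2}C_{t+1}\succ0$. The part of $P^e_{t+1}$ that is quadratic in $L=L^e_{t+1}$ is $L^\top HL$, and $L[B_t,C_t]$ is arbitrary. So $B_t^\top P^e_{t+1}C_t$ is a nonzero polynomial in $L$. The first claim follows from

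$$B_t^\top\Pi^e_{t+1}=R_t(I+G^e_tB_t)^{-1}R_t^{-1}B_t^\top P^e_{t+1}.$$

Completing the square in $W=LB_t$ gives $B_t^\top P^e_{t+1}B_t=S_0+(W-W_0)^\top H(W-W_0)$ for fixed $S_0,W_0$. Since $p\ge m$, the matrices $S_e=R_t^{-1/2}B_t^\top P^e_{t+1}B_tR_t^{-1/2}$, $e=1,2$, independently cover open sets of symmetric matrices.

Now $\mathcal R_t(S)=0$ says that $R_t^{-1/2}SR_t^{-1/2}$ commutes with $S_1$ and $S_2$. Choose $S_1$ with simple spectrum, and $S_2$ with no zero entry in an orthonormal eigenbasis of $S_1$. Only scalars commute with both. Generic maximality of rank proves the second claim. ∎

Next we reduce consistency with the data to a linear system. Given $\theta'$ and matrices $P'^e_t$, set $\lambda_t=\operatorname{tr}R'_t/\operatorname{tr}R_t$ for $t\le T-2$, and $\lambda_{T-1}=\lambda_{T-2}$. For $t\in[T-1]$, set

$$\mu_t=\lambda_t-\lambda_{t-1},\qquad U_t=Q'_t-\lambda_{t-1}Q_t,\qquad X^e_t=P'^e_t-\lambda_{t-1}P^e_t .$$

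Also set $X_T^e=\Pi'_T-\lambda_{T-1}\Pi_T$. Let $\sigma_t$ be the minimum of $1$, the numbers $s_d(A^e_t)$ and, when $t\le T-2$ and $m\ge2$, the number $s_{m(m+1)/2-1}(\mathcal R_t)$. By Lemma 3, $\sigma_t>0$ for a.e. choice of gains.

**Lemma 4.** *Suppose all $\sigma_t>0$, $P'^e_T=Q'_T$, and $(\theta',P'^e)$ satisfies (3) with the true $K^e,F^e$. Then $G'_{T-1}=G_{T-1}$ and*

$$R'_t=\lambda_tR_t,\qquad X^e_{t+1}B_t=0,\qquad 0\le t\le T-2,\tag{10}$$

$$X_t^e=U_t+A_t^{e\top}(X^e_{t+1}+\mu_t\Pi^e_{t+1})A_t^e,\qquad 1\le t\le T-1.\tag{11}$$

*Under the bounds in Assumption 2 and (6), if (3) holds only up to $\mathcal O(\epsilon)$, then each conclusion with index $t$ holds up to $\mathcal O(\epsilon\sigma_t^{-2})$.*

*Proof.* We keep the error terms. In the exact case they vanish and no bounds are needed. Since $K^e_t=G_t^eF_t^e$ and $(F_t^e)^{-1}=(A_t^e)^{-1}(I+B_tG_t^e)$, the first equation in (3) gives

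$$B_t^\top P'^e_{t+1}=R'_tG_t^e+\mathcal O(\epsilon\sigma_t^{-1}).$$

Let $t\le T-2$. Symmetry of $B_t^\top P'^e_{t+1}B_t$ gives $\mathcal R_t(R'_t)=\mathcal O(\epsilon\sigma_t^{-1})$. So $R'_t$ is within $\mathcal O(\epsilon\sigma_t^{-2})$ of $\mathbb RR_t$, and hence of $\lambda_tR_t$. Substituting this above proves (10). Using $F_t^e=A_t^e-B_tK_t^e$, we then obtain

$$K_t^{e\top}R'_tK_t^e+F_t^{e\top}P'^e_{t+1}F_t^e=A_t^{e\top}(\lambda_t\Pi^e_{t+1}+X^e_{t+1})A_t^e+\mathcal O(\epsilon\sigma_t^{-2}).$$

For $t=T-1$, the first display gives $G'_t=G_t+\mathcal O(\epsilon\sigma_t^{-1})$. Hence $K_t^e$ and $F_t^e$ agree with those of $\theta'$ up to this error, and the second display holds by the definition of $X^e_T$. Inserting the second display into (3) proves (11). ∎

For $1\le a\le b\le T-1$, let $\mathcal W[a,b]$ be the following linear system in the unknowns $X^e_a,\dots,X^e_{b+1}\in\mathbb S$ and $(U_t,\mu_t)_{a\le t\le b}$:

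- equation (11) for $a\le t\le b$;
- $X_t^eB_{t-1}=0$ for $a\le t\le\min(b+1,T-1)$;
- if $b=T-1$, also $\mu_{T-1}=0$ and $X^1_T=\dots=X^E_T$.

Call a solution *trivial* if every $X_t^e$ is independent of $e$, and $\mu_t=0$ and $X^e_{t+1}C_t=0$ for $a\le t\le b$. In that case $U_t=X^1_t-A_t^\top X^1_{t+1}A_t$. The trivial solutions thus form a subspace that does not depend on the gains. Its dimension depends only on $n,m,N,b-a$ and on whether $b=T-1$.

Multiplying (11) by $B_{t-1}^\top$ on the left and $A_t^{-1}$ on the right shows that, in every solution,

$$\gamma_V(X^e_{t+1}+\mu_t\Pi^e_{t+1},M_e)\ \text{ is independent of }e.\tag{12}$$

**Lemma 5.** *Let $\theta\in\Theta_+$ and $E\ge N$. For a.e. choice of gains, every solution of $\mathcal W[a,T-1]$ is trivial.*

*Proof.* The matrices $\Pi^e_{t+1}$ depend only on gains after time $t$, so Lemmas 2 and 3 can be combined by Fubini's theorem. Suppose $X^e_{t+1}$ is independent of $e$, as holds for $t=T-1$. Apply Lemma 2a to (12) if $t=T-1$, and Lemma 2b otherwise. We get $\mu_t=0$ and $X^e_{t+1}C_t=0$. By (11), $X_t^e$ is independent of $e$, and the induction continues backward. ∎

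*Proof of Theorem 1.* Lemma 4 and Lemma 5 with $a=1$ give (i)⇒(ii).

Assume (ii), write $\lambda$ for the common scale, and fix any $L$. Suppose $\Pi'_{t+1}=\lambda\Pi_{t+1}+X_{t+1}$, as holds for $t=T-1$. Then (4b) gives $P'_t=\lambda P_t+X_t$. By (4a) and (2), $G'_{t-1}=G_{t-1}$ and $\Pi'_t=\lambda\Pi_t+X_t$. Backward induction gives $G'=G$, and hence (iii).

Clearly (iii)⇒(i). The statement on equilibria follows from Lemma 9. ∎

## Appendix B: Supplementary Proof of Theorem 2

Here $E=N+1$. We replace the terminal condition in Lemma 5 by a window of fixed length. The argument lowers the dimension of a solution space with each generic experiment, in the spirit of [17]. The following lemma identifies when the dimension drops.

**Lemma 6.** *Let $\Pi^e,D^e$, $e\in[N+1]$, be symmetric, with $B^\top\Pi^eC\ne0$, $D^eB=0$ and $D^1=0$. Suppose that*

$$XB=0,\qquad \gamma_V(X+D^e+\mu\Pi^e,M_e)\ \text{ is independent of }e\tag{13}$$

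*has a solution $(X,\mu)$ for a set of $(M_e)\in\mathcal G^{N+1}$ of positive measure. Then $D^e[V,C]=0$ for all $e$.*

*Proof.* Regard (13) as a linear system in $(XC,\mu)$, where $X$ ranges over the symmetric matrices with $XB=0$. By Lemma 2b, for a.e. $(M_e)$, any $N$ of the encounters admit at most one solution. Solvability is then the vanishing of minors of the augmented matrix. These are polynomials, so the system is solvable almost everywhere, and its solution is a rational function of $(M_e)$.

For each $g\in[N+1]$, this solution is determined without encounter $g$, so it does not depend on $M_g$. It is therefore constant. One fixed pair $(X,\mu)$ thus solves (13) almost everywhere, and by continuity everywhere.

Varying $M_e$ alone shows that $\gamma_V(X+D^e+\mu\Pi^e,\cdot)$ is constant. Lemma 2a gives $(X+D^e+\mu\Pi^e)C=0$. Multiplying by $B^\top$ gives $\mu=0$. Taking $e=1$ gives $XC=0$, and so $D^eC=0$. Now (13) says that $V^\top D^e$ is independent of $e$, so it vanishes. ∎

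**Lemma 7.** *Let Assumption 2a hold, $b\le T-2$ and $b-a+1=\tau Nd^2$. Fix any $P^e_{b+2}$ with positive definite state blocks. For a.e. $(L^e_t)_{a\le t\le b+1}$, every solution of $\mathcal W[a,b]$ is trivial.*

*Proof.* Let $\mathcal K_t$ be the space of tuples $(X_t^e-X_t^1)_e$ arising from solutions of $\mathcal W[t,b]$. Let $\mathcal K_{b+1}$ consist of all tuples $D$ with $D^1=0$ and $D^eB_b=0$. Its dimension is at most $Nd^2$.

Both $\mathcal K_{t+1}$ and $\Pi^e_{t+1}$ depend only on gains after time $t$. Fix those gains outside the null set of Lemma 3. By (12), a tuple $D\in\mathcal K_{t+1}$ can be continued to time $t$ only if (13) is solvable. For a.e. $(L_t^e)_e$, Lemma 2b shows that $D$ determines $(X^1_{t+1}C_t,\mu_t)$ linearly. By (11), it then determines the next tuple linearly. Hence $\dim\mathcal K_t\le\dim\mathcal K_{t+1}$.

If some $D\in\mathcal K_{t+1}$ has $D^e[V,C]\ne0$, Lemma 6 makes this inequality strict almost everywhere. Otherwise $(0,0)$ solves (13) for every $D$, and $\mathcal K_t\subseteq A_t^\top\mathcal K_{t+1}A_t$. Thus, whenever the dimension does not drop,

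$$\mathcal K_{t+1}[B_t,C_t]=0,\qquad \mathcal K_t=A_t^\top\mathcal K_{t+1}A_t .$$

Suppose this happens at $\tau$ consecutive steps $t=s,\dots,s-\tau+1$. Then every $D\in\mathcal K_{s+1}$ satisfies $D^eA_s\cdots A_{t+1}[B_t,C_t]=0$ for these $t$. By controllability these columns span $\mathbb R^n\times\{0\}$, so $\mathcal K_{s+1}=0$. The dimension therefore drops in every block of $\tau$ steps until it vanishes, and $\mathcal K_a=0$.

We now go forward in time. Suppose $X^e_t$ is independent of $e$, as holds for $t=a$. With $Y=A_t^{-\top}(X^1_t-U_t)A_t^{-1}$, equation (11) reads

$$X^e_{t+1}+\mu_t\Pi^e_{t+1}=M_e^{-\top}YM_e^{-1}.$$

Multiplying by $B_t^\top$ and applying Lemma 2c gives $\mu_t=0$ and $YC_t=0$. So $X^e_{t+1}=Y$ for all $e$. Induction up to $t=b$ completes the proof. ∎

The next lemma turns these rank statements into uniform bounds.

**Lemma 8.** *Let $\mathcal P$ be a compact parameter set and $\mathcal B\subset\mathbb R^k$ a ball. Let $\mathcal M=\widetilde{\mathcal M}/q$, where the matrix $\widetilde{\mathcal M}$ and the scalar $q$ are polynomial in $(\omega,\phi)$. Suppose that for every $\omega\in\mathcal P$, the matrix $\mathcal M(\omega,\phi)$ is defined and has rank at least $r$ for some $\phi$. Then there are $c_1,\nu_1>0$ such that*

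$$\operatorname{vol}\{\phi\in\mathcal B:s_r(\mathcal M(\omega,\phi))\le\eta\}\le c_1\eta^{1/\nu_1}\qquad\text{for all }\omega\in\mathcal P,\ \eta>0 .$$

*Proof.* Let $f$ be the sum of squares of the $r\times r$ minors of $\widetilde{\mathcal M}$. Since $\widetilde{\mathcal M}$ and $q$ are bounded on $\mathcal P\times\mathcal B$, we have $f\le c_2s_r(\mathcal M)^2$ there for some $c_2$. The function $\omega\mapsto\sup_{\mathcal B}f(\omega,\cdot)$ is continuous and positive, so it is bounded below on $\mathcal P$.

The Remez inequality of [18] states that a polynomial $f$ of degree at most $D$ satisfies

$$\sup_{\mathcal B}|f|\le\Big(\frac{4k\operatorname{vol}\mathcal B}{\operatorname{vol}S}\Big)^D\sup_S|f|$$

for every measurable $S\subseteq\mathcal B$ of positive volume. Apply it to the set in the statement. ∎

*Proof of Lemma 1.* The true cost and values are feasible in (6) with $r=\mathcal O(\epsilon)$. Every solution therefore satisfies (3), with the true policies, up to $\mathcal O(\epsilon)$. Lemma 4 applies, and we put $X_t=X_t^1$.

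For $t\in[T-1]$, let $b=\min(t+\tau Nd^2-1,T-1)$. Let $\varsigma_t$ be the singular value of the matrix of $\mathcal W[t,b]$ whose index is the codimension of the trivial solutions. Define

$$\kappa_0=\sigma_0^{-2},\qquad \kappa_t=(1+\varsigma_t^{-1})\max_{t-1\le s\le b}\sigma_s^{-2}.$$

Lemma 4 gives (4a) and (4c) with the required error. It also shows that $(X^e_s,U_s,\mu_s)$ lies within $\mathcal O(\epsilon\kappa_t)$ of a trivial solution of $\mathcal W[t,b]$. Hence $\mu_t$ and $X_{t+1}C_t$ are $\mathcal O(\epsilon\kappa_t)$, and (11) for $e=1$ gives (4b).

It remains to bound the tails. Each $\kappa_t$ involves $\mathcal O(1)$ singular values of the matrices $A_s^e$, $\mathcal R_s$ and $\mathcal W[t,b]$. Each of these matrices is a rational function of two arguments:

- a block $\phi$ of at most $\tau Nd^2+1$ consecutive $\phi_s$;
- a parameter $\omega$, consisting of the local dynamics, the local true cost, and the continuation values at the end of the block.

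Condition on all later $\phi_s$. Then $\phi$ has an $\mathcal O(1)$ density on a fixed ball, and $\omega$ is fixed. It lies in the compact set defined by the bounds of Assumption 2, with the state blocks of the target's values at least $c^{-1}I$ and those of the opponents' continuation values positive semidefinite.

For every $\omega$ in this set, the required rank is attained. This is clear for $A_s^e$, and follows from Lemmas 3, 5 and 7 for the other matrices. In the equilibrium case we also use Lemma 9. Only finitely many rational functions and compact sets occur, whatever $t$ and $T$ are. Lemma 8 and a union bound give $\mathbb P(\kappa_t>x)=\mathcal O(x^{-1/\nu})$. ∎

## Appendix C: Genericity of Equilibrium Opponents

**Lemma 9.** *Let Assumption 1 hold. Fix a block of consecutive stages, the target's cost in $\Theta$, and continuation values at the end of the block with positive semidefinite state blocks. For a.e. choice of the opponents' stage costs with $Q^j,R^j\succ0$, the equilibrium on the block exists and is unique. The costs whose equilibrium gains $(L_t)$ lie in any given null set form a null set.*

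*Proof.* By backward induction and Fubini's theorem, it suffices to treat one stage with all later stages fixed. We omit time indices. A rational map whose image has nonempty interior has a surjective differential somewhere, by Sard's theorem, and hence almost everywhere. Its preimages of null sets are therefore null. We write the map from costs to $L$ as a composition of two such maps.

The first sends each $(Q^j,l^j,R^j)$ to $G^j=(R^j)^{-1}B^{j\top}P^j$, where $P^j$ is the augmented $Q^j$ plus a fixed matrix. Consider it for all symmetric $Q^j$. Take any $G^j$ such that $G^jB^j=S\Lambda S^{-1}$, with $\Lambda$ real and diagonal with distinct entries. For $R^j=(SS^\top)^{-1}$, the matrix $R^jG^jB^j$ is symmetric. Since $B^j$ has full column rank, some symmetric $P^j$ satisfies $B^{j\top}P^j=R^jG^j$. The image thus contains a nonempty open set.

For the second map, stack the opponents' $G^j$ into $G^-$. By (3), the stage equilibrium conditions are

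$$(I+BG+CG^-)F=A,\qquad K=GF,\qquad L=G^-F .$$

At $G^-=0$, the matrix on the left is invertible, since $\det(I+BG)=\det(R+B^\top PB)/\det R>0$. It is therefore invertible for a.e. $G^-$, which gives existence and uniqueness. The differential of $G^-\mapsto L$ at $0$ is right multiplication by the invertible matrix $(I+BG)^{-1}A$. So the image of this map also has nonempty interior. ∎
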